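\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CMON}{\ensuremath{\mathtt{CMON}}}
\newcommand{\MIDR}{\ensuremath{\mathtt{MIDR}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\APX}{\mathtt{APX}}
\newcommand{\SCAN}{\ensuremath{\mathtt{SCAN}}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\wb}{\bar{w}}

\title{A Square-Root Threshold for Truthful Multi-parameter\\ Bandit Mechanisms with Comparable Click-Through Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a pay-per-click auction can approximate the optimal welfare when an advertiser has many ads, the click-through rates (CTRs) are unknown, and truthfulness must hold in expectation for every vector of CTRs. Babaioff, Kleinberg and Slivkins (2013) asked for a mechanism with the optimal approximation ratio. We determine this ratio up to a polylogarithmic factor in the case that all CTRs lie in a known interval $[\mu_0,2\mu_0]$ and one advertiser owns at least half of the $m$ ads. With $T$ rounds and $\lambda=\mu_0T\ge2$, it is at least $\Omega(1+m/\lambda^2)$ and at most $O(1+m\log^3\lambda/\lambda^2)$. Thus a constant ratio takes roughly $\sqrt m$ clicks. Without incentives, or with one ad per advertiser, a single round is enough.

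The lower bound persists when the CTRs are known up to an arbitrarily small positive error. The upper bound improves quadratically, up to the logarithms, on the ratio $m/\lambda$ that limits all rules whose allocation depends only on the products of bids and CTRs. It rests on Chebyshev polynomials. We also prove a conjecture from the same paper, for a single advertiser and a bid space with no largest bid: a truthful rule whose range does not depend on the CTRs is no better than a rule that ignores the bids.
\end{abstract}

\xhdr{Keywords.} multi-parameter mechanisms, multi-armed bandits, welfare approximation, Bernoulli factories.

\section{Introduction}

We show that exact truthfulness can make a pay-per-click auction lose a polynomial factor in welfare even when there is almost nothing to learn, and we find how many rounds it takes for this loss to disappear.

The setting is that of \emph{multi-parameter multi-armed bandit (MAB) mechanisms}, introduced by \citet{BKS13}. There are $m$ ads, each with a private value per click and an unknown click-through rate (CTR). An agent may own several ads. Agents bid once, and the mechanism then displays at most one ad in each of $T$ rounds. The mechanism is \emph{stochastically truthful} if, for every vector of CTRs, truthful bidding is a dominant strategy in expectation over the clicks and the internal randomness.

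Displaying a random ad gives an $m$-approximation to the optimal welfare. \citet{BKS13} reduce the design of stochastically truthful mechanisms to the design of cycle-monotone allocation rules. They construct such a rule that beats random selection, although its worst-case ratio is still at least $m/2$, and they leave the optimal approximation as an open problem. Their impossibility results concern truthfulness for every realization of the clicks, or a restricted family of rules. These leave open whether stochastic truthfulness costs anything at all.

\xhdr{Approximation with comparable CTRs.}
To separate the cost of incentives from the cost of learning, suppose that all CTRs lie in a known interval $[\mu_0,\mu_1]$. Always displaying the ad with the highest bid is then a $\mu_1/\mu_0$-approximation. If each agent has one ad, charging the second price per click makes this rule truthful.

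An agent with many ads changes the picture. If some agent owns $k$ ads, then every stochastically truthful mechanism has ratio at least
\[
 \frac{k}{80\max(1,\mu_1T)^2}
\]
(Theorem~\ref{thm:lower}). The bound holds at each individual CTR vector, on an instance where only one ad has positive value. It needs truthfulness only on some open set of CTR vectors, however small. If the CTRs are known exactly, on the other hand, the VCG mechanism has ratio $1$.

One might expect the square in this bound to be an artifact of the proof. A mechanism can inspect at most $T$ ads, and every rule whose expected allocation depends only on the products of bids and CTRs has ratio at least $m/(1+\mu_1T)$. Our main result is that the square is correct. Let $\lambda=\mu_0T\ge 2$. We construct a mechanism that is stochastically truthful for all CTR vectors and has ratio
\[
 O\left(\frac{\mu_1}{\mu_0}\left(1+\frac{m\log^3\lambda}{\lambda^2}\right)\right)
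\]
when the CTRs lie in $[\mu_0,\mu_1]$, for any division of the ads among agents (Theorem~\ref{thm:upper}).

Together the two results give a threshold (Corollary~\ref{cor:main}). Fix $0<\mu_0<\mu_1$, let one agent own at least half of the ads, and let $T=\lceil m^\alpha\rceil$ with $0<\alpha<1$. The best truthful ratio is $m^{1-2\alpha+o(1)}$ for $\alpha\le1/2$. For $\alpha>1/2$ it is $\mu_1/\mu_0+o(1)$, which is optimal even without incentives.

Our bounds leave a gap of $\log^3\lambda$. We do not determine the ratio when $\mu_1/\mu_0$ is unbounded, and we do not study regret for horizons $T\gg m$.

\xhdr{Techniques.}
Call an ad \emph{dead} if its CTR is zero. In a truthful mechanism, an agent's bids on dead ads essentially cannot affect what his other ads receive. A lone valuable ad therefore fares no better than it would if it were hidden among dead ads with equally high bids. With about $\lambda$ clicks, the mechanism may fail to notice that $m/\lambda$ of the ads are dead, and it can search only about $\lambda$ of those for the live one. This gives the fraction $\lambda^2/m$. Dead ads also yield a short proof of the conjecture of \citet{BKS13} on CTR-independent ranges, for one agent and a bid space with no largest bid (Section~\ref{sec:range}).

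The lower bound suggests a rule: test about $\lambda$ random ads to confirm that few are dead, then sample about $\lambda^2$ ads and try them in decreasing order of bids. This rule sometimes runs out of time, which breaks truthfulness. We use a Chebyshev approximation to find an exactly cycle-monotone allocation nearby. We then show that the difference between the two has a uniformly small unbiased estimator that fits in the time horizon. A rarely executed correction removes the difference exactly.

\xhdr{Related work.}
MAB mechanisms with one ad per agent were introduced by \citet{BSS14} and \citet{DK09}. For that case, \citet{BKS15} obtain near-optimal regret with stochastic clicks, and \citet{HS26} do so with adversarial clicks. The closest work to ours is \citet{BKS13}. We use its model, its payment transformation, and its observation that expected allocations are polynomials in the CTRs. \citet{WS12} give an alternative transformation for maximal-in-distributional-range (\MIDR) rules, a class that includes our rule. We know of no earlier published result that separates general stochastically truthful mechanisms from non-truthful algorithms in approximation ratio in this model.

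Other work combines multi-parameter agents with different kinds of uncertainty. \citet{DSS18} prove an impossibility result for auctions with online supply. \citet{KGJS23} learn a VCG mechanism when agents do not know their values, with approximate incentive guarantees.

Estimating a function of a coin's bias through Bernstein polynomials is the basis of Bernoulli factories \citep{KO94,NP05}. \citet{DHKN21} used such factories to obtain exact Bayesian incentive compatibility from samples. Their factories use a random number of samples, whereas we face a hard horizon, and each of our samples is itself part of the allocation. The approximation of $z^d$ by a polynomial of degree about $\sqrt d$ is due to \citet{NR76}; we use the random-walk form presented by \citet{SV14}. The same quadratic saving underlies the approximate degree of the OR function \citep{NS94}, and this analogy suggested our construction.

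\section{Preliminaries}

\xhdr{The model.}
The ads $[m]$ are partitioned among the agents. Ad $j$ has a value per click $v_j\ge0$, known to its owner, and a CTR $\mu_j\in[0,1]$. Given a bid vector $b$, an \emph{allocation rule} displays an ad or skips in each of $T$ rounds. It may be adaptive and randomized, and its choice probabilities are measurable in $b$. Each impression of ad $j$ is clicked independently with probability $\mu_j$. A \emph{mechanism} also charges payments, which depend on the bids and the observed run. Agents are risk-neutral with quasi-linear utilities.

Let $a_j(b,\mu)$ be the expected number of impressions of ad $j$. Its expected number of clicks is $C_j(b,\mu)=\mu_ja_j(b,\mu)$. Summing over histories shows that $a_j(b,\mu)$ is a polynomial in $\mu$ of degree at most $T$, whose coefficients are bounded measurable functions of $b$.

A mechanism is \emph{truthful at $\mu$} if, under the CTR vector $\mu$, each agent maximizes his expected utility by bidding his values, whatever the others bid. It is \emph{stochastically truthful} if this holds at every $\mu\in[0,1]^m$. Its welfare is $W(v,\mu)=v\cdot C(v,\mu)$. The benchmark is $\OPT(v,\mu)=T\max_jv_j\mu_j$, and the \emph{ratio} on an instance with $\OPT>0$ is $\OPT/W$.

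We write $\one_S$ for the indicator vector of a set $S$, and $e_j=\one_{\{j\}}$. The vector $\mu^S$ is obtained from $\mu$ by setting the coordinates in $S$ to zero.

\xhdr{From allocation rules to mechanisms.}
A rule is \emph{stochastically cycle-monotone} (\CMON) if, for every $\mu$ and every agent, and with the other bids fixed, the map from his bids to his expected clicks is cyclically monotone in the sense of \citet{Rochet87}. A sufficient condition is that the rule be \emph{stochastically \MIDR}:
\begin{equation}\label{eq:midr}
 b\cdot C(b,\mu)\ \ge\ b\cdot C(b',\mu)\qquad\text{for all } b,b',\mu.
\end{equation}
Indeed, when we sum \eqref{eq:midr} around a cycle of one agent's bids, the terms of the other agents cancel. We use the following special case of the multi-parameter transformation.

\begin{theorem}[{\citealp[Section 3]{BKS13}}]\label{thm:transform}
Let the value space be $[0,1]^m$ or $[0,\infty)^m$. For every stochastically \CMON\ rule and every $\eps\in(0,1)$, there is a stochastically truthful mechanism of the following form. It multiplies each agent's bid by a random scalar in $[0,1]$ that equals $1$ with probability $1-\eps$. It runs the rule once on the modified bids, and computes payments from that run. A truthful agent has non-negative utility in every realization.
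\end{theorem}

\xhdr{Changing one CTR.}
The next fact does not involve incentives.

\begin{lemma}\label{lm:couple}
If $\mu'$ is obtained from $\mu$ by increasing coordinate $j$, then $a_j(b,\mu')\le(1+T\mu'_j)\,a_j(b,\mu)$.
\end{lemma}
\begin{proof}
Couple the two runs so that they agree until an impression of $j$ is clicked under $\mu'$ but not under $\mu$. This happens with probability at most $(\mu_j'-\mu_j)\,a_j(b,\mu)$, and it adds at most $T$ impressions of $j$.
\end{proof}

For example, suppose that $a(b,\mu)$ depends only on the products $b_j\mu_j$. This is true of the rule of \citet{BKS13}, and of any bandit algorithm that is fed each click on ad $j$ with probability $b_j$. Then, for CTRs at most $\mu_1$,
\[
 a_j(e_j,\mu)=a_j(\one_{[m]},\mu^{[m]\setminus\{j\}})\le(1+T\mu_1)\,a_j(\one_{[m]},0).
\]
Summing over $j$ shows that the ratio is at least $m/(1+T\mu_1)$, as stated in the Introduction.

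\section{Impossibility result for stochastically truthful mechanisms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that the value space contains $[0,1]^m$ and that one agent owns a set $J$ of $k$ ads. Consider a mechanism that is truthful at every CTR vector in some non-empty open subset of $(0,1)^m$. For $\mu\in(0,1]^m$, let $\Lambda(\mu)=\max(1,T\max_{j\in J}\mu_j)$. Then for every such $\mu$ there are $j\in J$ and $z\in(0,1]$ with
\[
 W(ze_j,\mu)\ \le\ \frac{80\,\Lambda(\mu)^2}{k}\ \OPT(ze_j,\mu).
\]
\end{theorem}

Throughout this section the other agents bid zero. For $B\subseteq J$, define
\[
 A_j(B,\mu)=\int_0^1a_j(z\one_B,\mu)\,dz .
\]
We first show that bids on dead ads have no effect on $A_j$. This holds even though the mechanism need not be truthful at any CTR vector with a dead ad.

\begin{lemma}\label{lm:dead}
Let $j\in J$, $S\subseteq J\setminus\{j\}$ and $\mu\in(0,1]^m$. Then $A_j(\{j\},\mu^S)=A_j(S\cup\{j\},\mu^S)$.
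\end{lemma}
\begin{proof}
Suppose the mechanism is truthful at $\nu$. The agent's truthful utility is then a convex Lipschitz function of his values, and his click vector is a subgradient. Hence the integral of the click vector around any triangle is zero. For the triangle with vertices $0$, $e_j$ and $\one_{S\cup\{j\}}$, this reads
\[
 \int_0^1\Big[C_j(ze_j,\nu)+\sum_{i\in S}C_i(e_j+z\one_S,\nu)-\sum_{i\in S\cup\{j\}}C_i(z\one_{S\cup\{j\}},\nu)\Big]dz=0 .
\]
The left side is a polynomial in $\nu$ that vanishes on an open set, so it vanishes identically. At $\nu=\mu^S$ all terms with $i\in S$ are zero. Dividing by $\mu_j$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c$ be the supremum over $\mu\in(0,1]^m$ of
\[
 \frac{1}{T\Lambda(\mu)^2}\sum_{j\in J}A_j(\{j\},\mu).
\]
Clearly $c\le k$. We will show that $c\le80$; the theorem then follows by averaging over $j$ and $z$.

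Fix $\mu$ and write $\Lambda=\Lambda(\mu)$. Let $\E_j$ refer to a run with CTRs $\mu$ and bids $ze_j$, where $z$ is uniform in $[0,1]$. Let $N_j$ be the number of impressions of $j$ in this run, and let $K$ be the total number of clicks on $J$. Then $A_j(\{j\},\mu)=\E_j[N_j]$. We split this expectation according to $K$.

\xhdr{Runs with few clicks.}
Let $B$ contain each ad of $J$ independently with probability $\sigma=1/(10\Lambda)$. Couple the runs under $\mu$ and $\mu^{B\setminus\{j\}}$ by erasing the clicks on $B\setminus\{j\}$. They coincide if no ad clicked in the first run lies in $B\setminus\{j\}$. Given the first run, this has probability at least $1-\sigma K$. Therefore
\[
 \tfrac12\,\E_j\big[N_j\one\{K\le5\Lambda\}\big]\ \le\ \E_B\big[A_j(\{j\},\mu^{B\setminus\{j\}})\big].
\]
The set $B\setminus\{j\}$ is independent of the event $j\in B$. By Lemma~\ref{lm:dead} and then Lemma~\ref{lm:couple},
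\[
 \sum_{j\in J}\E_B\big[A_j(\{j\},\mu^{B\setminus\{j\}})\big]
 =\frac1\sigma\,\E_B\sum_{j\in B}A_j(B,\mu^{B\setminus\{j\}})
 \le\frac{1+\Lambda}\sigma\,\E_B\sum_{j\in B}A_j(B,\mu^{B})
 \le20\Lambda^2T .
\]
The last step holds because all terms of the inner sum refer to the same run. So runs with $K\le5\Lambda$ contribute at most $40\Lambda^2T$ to $\sum_j\E_j[N_j]$.

\xhdr{Runs with many clicks.}
Let $\mu_i'=2\mu_i/(1+\mu_i)$ for $i\in J$, and $\mu_i'=\mu_i$ otherwise. When we pass from $\mu$ to $\mu'$, each impression of $i\in J$ multiplies the probability of a history by $2/(1+\mu_i)$ if it is clicked, and by $1/(1+\mu_i)$ if it is not. The product of these factors is at least $2^Ke^{-\Lambda}$. Since $\Lambda(\mu')\le2\Lambda$ and $\Lambda\ge1$,
\[
 \sum_{j\in J}\E_j\big[N_j\one\{K>5\Lambda\}\big]
 \le\Big(\frac e{32}\Big)^{\Lambda}\sum_{j\in J}A_j(\{j\},\mu')
 \le\frac{e}{32}\cdot4c\Lambda^2T\le\frac c2\,\Lambda^2T .
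\]

Adding the two bounds and taking the supremum over $\mu$ gives $c\le40+c/2$.
\end{proof}

\section{A stochastically CMON allocation rule with a quadratic gain}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,\frac1{10}]$ there are constants $c_\eps,\lambda_\eps>0$ with the following property. Let $\mu_0\in(0,1]$ and $\lambda=\mu_0T\ge\lambda_\eps$. For any partition of the $m$ ads among agents, and values in $[0,1]^m$ or $[0,\infty)^m$, there is a mechanism such that:
\begin{itemize}
\item[(a)] [Incentives] It is truthful at every $\mu\in[0,1]^m$, and individually rational in every realization.
\item[(b)] [Performance] If all CTRs are at least $\mu_0$, then
\[
 W(v,\mu)\ \ge\ (1-9\eps)\left(1-\exp\Big(-\frac{c_\eps\lambda^2}{m\ln^3\lambda}\Big)\right)\lambda\,\max_jv_j .
\]
\end{itemize}
\end{theorem}

Fix $\eps$, and assume from now on that $\lambda$ is large enough in terms of $\eps$.

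\subsection{Probes and visits}

We need a test of whether an ad is live. The test itself hands out clicks, and these must be accounted for exactly. We arrange that the expected number of clicks from testing and then exploiting an ad is proportional to its probability of passing the test. Set
\[
 Z=(1-7\eps)\lambda,\qquad H=\lceil6\eps^{-2}\ln\lambda\rceil,\qquad L=\lceil(1+2\eps)H/\mu_0\rceil .
\]

\begin{lemma}\label{lm:visit}
There are two bid-independent procedures, \emph{probe} and \emph{visit}, with the following properties.
\begin{itemize}
\item[(a)] A probe of ad $j$ displays it at most $L$ times and then succeeds or fails. The success probability $w_j$ depends only on $\mu_j$. If $\mu_j\ge\mu_0$ then $w_j\ge1-\lambda^{-2}$.
\item[(b)] A visit of ad $j$ is a probe followed, only upon success, by at most $(1-\eps)T$ more impressions of $j$. For every $\mu_j\in[0,1]$, the expected number of clicks in the whole visit is exactly $Zw_j$.
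\end{itemize}
\end{lemma}

\begin{proof}
Let $H'=\lceil(1+\eps)H\rceil$, which is at most $Z$. For integers $k\ge0$, define
\[
 \psi(k)=\min\big\{(1+\eps)^{\max(k-H,0)}-1,\ Z-H'\big\},\qquad \phi(k)=k+\psi(k).
\]
Since $(1+\eps)^{H'-H}\ge e^{\eps^2H/2}\ge\lambda^3$, we have $\phi(H')=Z$. Also, for $k\ge H$,
\begin{equation}\label{eq:growth}
 \psi(k+1)\le(1+\eps)(\psi(k)+1)\le(1+\eps)\,\phi(k).
\end{equation}

A probe displays the ad until it has had $L$ impressions or $H'$ clicks. If it sees $k$ clicks, it succeeds with probability $\phi(k)/Z$. Suppose $\mu_j\ge\mu_0$. Then $L\mu_j\ge(1+2\eps)H$, and the Chernoff bound gives $\Pr[k<H']\le e^{-\eps^2H/3}\le\lambda^{-2}$. This proves (a).

For $i\le H'$, let $\tau_i$ be the index of the impression that yields the $i$-th click of the probe, or $\infty$ if there is none. For $1\le i<H'$ and $i\le t<L$,
\[
 \Pr[\tau_{i+1}=t+1]=\binom ti\mu_j^{i+1}(1-\mu_j)^{t-i}=\mu_j\,\frac ti\,\Pr[\tau_i=t].
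\]
Hence the observable quantity
\[
 I=\sum_{H\le i<H':\ \tau_i<L}\big(\psi(i+1)-\psi(i)\big)\,\frac{\tau_i}i
\]
satisfies $\mu_j\E[I]=\sum_{H\le i<H'}(\psi(i+1)-\psi(i))\Pr[k\ge i+1]=\E[\psi(k)]$.

Upon success, a visit displays the ad $IZ/\phi(k)$ more times, rounded randomly to an adjacent integer so as to preserve the mean. If $k<H$ then $I=0$, so the case $\phi(k)=0$ contributes nothing. The expected number of clicks in the visit is $\E[k]+\mu_j\E[I]=\E[\phi(k)]=Zw_j$.

If $k\ge H$, then $I\le(L/H)\,\psi(k+1)$. By \eqref{eq:growth} and $L\le(1+3\eps)H/\mu_0$, the number of additional impressions is at most
\[
 (1+\eps)ZL/H+1\le(1+\eps)(1+3\eps)(1-7\eps)T+1\le(1-\eps)T.\qedhere
\]
\end{proof}

\subsection{The allocation rule}

\xhdr{Parameters.}
Let $n=\lfloor\eps T/(19L)\rfloor$. Then $19n$ probes and the additional impressions of one visit fit in $T$ rounds. We have $n=\Theta_\eps(\lambda/\ln\lambda)$, and we may assume $400\le n\le\lambda$. Put
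\[
 \theta=\frac{32\ln n}n\le\frac12,\qquad \beta=e^{-n\theta/4}=n^{-8},\qquad d=\lfloor n/\theta\rfloor,\qquad M=d+n+1 .
\]
Then $n/\theta\le M\le n^2$. In particular, $M\ge c_\eps\lambda^2/\ln^3\lambda$ for a suitable $c_\eps>0$. Also $(M-1)\theta\le3n/2$. So a binomial variable $X$ with parameters $M-1$ and $\theta$ satisfies
\begin{equation}\label{eq:tail}
 \E\big[2^X\one\{X\ge8n\}\big]\le2^{-8n}\,\E[4^X]\le2^{-8n}e^{9n/2}\le e^{-n}.
\end{equation}

\xhdr{Positions.}
Sort the ads by decreasing bid, breaking ties by a fixed order. The ad of rank $i$ occupies the interval $(\frac{i-1}m,\frac im]$. To probe or visit a \emph{position} $\rho\in(0,1]$ means to probe or visit the ad that occupies it. Let $w(\rho)$ be the success probability of that ad, and let
\[
 x(\rho)=\int_0^\rho w(y)\,dy,\qquad \wb=x(1)=\frac1m\sum_jw_j .
\]
The rule does not know these quantities. Note that $\wb$ does not depend on the bids.

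\xhdr{The main branch.}
Most of the time, the rule does the following.
\begin{itemize}
\item[(L1)] Probe $n$ independent uniform positions. If any of these probes has failed, stop.
\item[(L2)] Draw $M$ independent uniform positions. If more than $8n$ of them lie in $[0,\theta]$, stop.
\item[(L3)] Visit the drawn positions that lie in $[0,\theta]$, from left to right, until a visit succeeds.
\end{itemize}
Suppose that (L1) is passed, and consider a drawn position $\rho\le\theta$. It is visited exactly when fewer than $8n$ of the other $M-1$ positions lie in $[0,\theta]$ and none of those to its left succeeds. This has probability $h(x(\rho))$, where
\[
 h(x)=\sum_{i<8n}\binom{M-1}i(\theta-x)^i(1-\theta)^{M-1-i}.
\]
So the expected number of visits in the main branch has density $M\wb^n\,h(x(\rho))\,\one\{\rho\le\theta\}$.

\xhdr{The target allocation.}
Without the cutoffs $\theta$ and $8n$, this density would be $M\wb^n(1-x(\rho))^{M-1}$. As we will see, any fixed non-increasing function of $x(\rho)$ gives an \MIDR\ rule. However, the degree $M-1$ is far larger than our budget of probes. We therefore replace $(1-x)^{M-1}$ by a polynomial of degree at most $2n$.

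Let $\Ch_i$ be the Chebyshev polynomial, defined by $\Ch_i(\cos\vartheta)=\cos(i\vartheta)$. Let $Y$ be a sum of $d$ independent uniform signs. Since $\E[\cos(Y\vartheta)]=\cos^d\vartheta$, we have $z^d=p(z)+r(z)$, where
\[
 p(z)=\E\big[\Ch_{|Y|}(z)\,\one\{|Y|\le n\}\big],\qquad r(z)=\E\big[\Ch_{|Y|}(z)\,\one\{|Y|>n\}\big].
\]
Define
\[
 g(x)=(1-x)^n\,p(1-x),\qquad \kappa(x)=\wb^n\,g(x)-\beta x .
\]

\begin{claim}\label{cl:monotone}
The function $\kappa$ is non-increasing on $[0,1]$.
\end{claim}
\begin{proof}
Hoeffding's inequality gives $\Pr[|Y|>n]\le2e^{-n^2/(2d)}\le2\beta^2$. On $[-1,1]$ we have $|\Ch_i|\le1$ and $|\Ch_i'|\le i^2$, so $|r|\le2\beta^2$ and $|r'|\le2d^2\beta^2$ there. Since $g(x)=(1-x)^{n+d}-(1-x)^nr(1-x)$, we get $g'\le2(n+d^2)\beta^2\le4n^4\beta^2\le\beta$ on $[0,1]$. Finally, $0\le\wb^n\le1$.
\end{proof}

The gap between the target and the main branch is measured by
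\[
 \Delta(\rho)=\kappa(x(\rho))-\wb^n\,h(x(\rho))\,\one\{\rho\le\theta\}.
\]
It is not enough that $\Delta(\rho)$ be small. We need an unbiased estimator that is small on every outcome of the probes. This is our main technical lemma, which we prove in Section~\ref{sec:technical}.

\begin{lemma}\label{lm:main}
Given $\rho\in(0,1]$, one can use at most $18n$ probes to compute a number $\widehat\Delta$ such that $|\widehat\Delta|\le n^{-5}$ always, and $\E[\widehat\Delta]=\Delta(\rho)$ for every CTR vector. The probed positions are chosen without looking at any clicks. Each ad is probed at most $18n/(\theta m)$ times in expectation.
\end{lemma}

\xhdr{Allocation rule \SCAN.}
Let $\delta=n^{-3}$ and $q=1-2\delta-1/n$. The rule runs one of three branches, and skips all rounds that remain afterwards.
\begin{itemize}
\item \emph{Main}, with probability $q$. Run (L1)--(L3).
\item \emph{Repair}, with probability $2\delta$. Draw a uniform position $\rho$ and compute $\widehat\Delta$ as in Lemma~\ref{lm:main}. Then visit $\rho$ with probability $\frac12+\frac{qM}{2\delta}\widehat\Delta$.
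\item \emph{Pad}, with probability $1/n$. Probe at most one ad, choosing ad $j$ with probability $\frac1m-n\eta_j$. Here $\eta_j$ is $2\delta$ times the expected number of probes of $j$ used to compute $\widehat\Delta$ for a uniform $\rho$.
\end{itemize}
The rule is well defined. The visiting probability lies in $[0,1]$ because $M|\widehat\Delta|\le\delta$. The number $\eta_j$ is determined by the rank of $j$, so the rule knows it, and $\eta_j\le36n\delta/(\theta m)\le1/(nm)$. Each branch makes at most $19n$ probes, counting those inside visits, and has at most one successful visit. So the rule never exceeds $T$ rounds.

\begin{lemma}\label{lm:midr}
The rule \SCAN\ is stochastically \MIDR, and hence stochastically \CMON.
\end{lemma}
\begin{proof}
Fix $\mu$. Outside of visits, ad $j$ is probed
\[
 \frac{qn}m+\eta_j+\frac1n\Big(\frac1m-n\eta_j\Big)=\frac{qn}m+\frac1{nm}
\]
times in expectation, whatever the bids are. The expected number of visits, over all branches, has density
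\[
 qM\wb^n\,h(x(\rho))\,\one\{\rho\le\theta\}+\delta+qM\Delta(\rho)\ =\ \delta+qM\kappa(x(\rho)).
\]
Each probe or visit uses fresh impressions. By Lemma~\ref{lm:visit}, a visit of $\rho$ yields $Zw(\rho)$ clicks in expectation. Substituting $dx=w(\rho)\,d\rho$, we find that if ad $j$ has rank $i$ then
\begin{equation}\label{eq:clicks}
 C_j(b,\mu)=\gamma_j+ZqM\int_{x((i-1)/m)}^{x(i/m)}\kappa(x)\,dx ,
\end{equation}
where neither the number $\gamma_j$ nor the function $\kappa$ depends on the bids.

The intervals of integration in \eqref{eq:clicks} partition $[0,\wb]$, and the interval of ad $j$ has length $w_j/m$. By Claim~\ref{cl:monotone}, the total number of clicks on a set $S$ of ads is therefore largest when the ads of $S$ are ranked first. (This is the greedy property of polymatroids; see \citealp{Edmonds70}.) Now
\[
 b\cdot C(b',\mu)=\int_0^\infty\sum_{j:\,b_j>y}C_j(b',\mu)\,dy ,
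\]
and the choice $b'=b$ ranks every set $\{j:b_j>y\}$ first. This proves \eqref{eq:midr}.
\end{proof}

In particular, for a single agent \SCAN\ is stochastically truthful without any payments.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:transform} to \SCAN, with parameter $\eps$. Part (a) follows from Lemma~\ref{lm:midr}.

For part (b), suppose all CTRs are at least $\mu_0$, and consider the main branch. Step (L1) is passed with probability at least $1-n\lambda^{-2}\ge1-1/\lambda$. Let $\theta'=\min(\theta,1/m)$. Since $M\theta\ge n$, some position drawn in (L2) lies in $[0,\theta']$ with probability at least
\[
 1-e^{-M\theta'}\ \ge\ (1-e^{-n})(1-e^{-M/m}).
\]
Condition on which draw is the first to do so. The other $M-1$ draws remain independent, and each lies in $[0,\theta]$ with probability at most $\theta$. By \eqref{eq:tail}, step (L2) then stops with probability at most $e^{-n}$. If it does not stop, the first visit goes to the ad of rank $1$. So this ad receives at least
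\[
 q\,(1-\lambda^{-1})(1-e^{-n})^2(1-e^{-M/m})\,Z\,(1-\lambda^{-2})\ \ge\ (1-8\eps)(1-e^{-M/m})\,\lambda
\]
clicks in expectation.

Consider the ad that has rank $1$ under $v$. With probability $1-\eps$, the transformation leaves its owner's bid unchanged. The other bids can only decrease, so the ad then keeps rank $1$. Part (b) follows from $M\ge c_\eps\lambda^2/\ln^3\lambda$.
\end{proof}

\xhdr{The optimal ratio.}
Fix a partition in which some agent owns at least $m/2$ ads. Let $\APX$ be the infimum, over stochastically truthful mechanisms, of the worst ratio over non-zero $v\in[0,1]^m$ and $\mu\in[\mu_0,\mu_1]^m$.

\begin{corollary}\label{cor:main}
Let $0<\mu_0<\mu_1\le1$ and $\lambda=\mu_0T$.
\begin{itemize}
\item[(a)] Suppose $\mu_1\le2\mu_0$. If $\lambda\le2$ then $\APX=\Theta(m)$. If $\lambda\ge2$ then
\[
 \Omega\big(1+m/\lambda^2\big)\ \le\ \APX\ \le\ O\big(1+m\ln^3\lambda/\lambda^2\big).
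\]
\item[(b)] Fix $\mu_0$, $\mu_1$ and $\alpha\in(0,1)$. Let $T=\lceil m^\alpha\rceil$ and $m\to\infty$. Then $\APX=m^{1-2\alpha+o(1)}$ if $\alpha\le1/2$, and $\APX=\mu_1/\mu_0+o(1)$ if $\alpha>1/2$. Without incentive constraints, the optimal ratio is $\mu_1/\mu_0+o(1)$ in both cases.
\end{itemize}
The same holds if truthfulness is required only for $\mu\in[\mu_0,\mu_1]^m$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, because $\OPT\le(\mu_1/\mu_0)\,\lambda\max_jv_j$ and $1/(1-e^{-y})\le1+1/y$ for $y>0$. In (a) we take $\eps=1/10$, and display a uniformly random ad if $\lambda<\lambda_\eps$. In (b) we take $\eps$ arbitrarily small. Without incentives, we display the ad with the highest value.

Theorem~\ref{thm:lower} and the trivial bound $\APX\ge1$ give all the lower bounds except $\mu_1/\mu_0-o(1)$. For that one, take any allocation rule, and let all values be $1$ and all CTRs be $\mu_0$. Some ad has at most $T/m$ expected impressions. Raise its CTR to $\mu_1$. By Lemma~\ref{lm:couple} it now has at most $(1+T)T/m=o(T)$ expected impressions. So $W\le\mu_0T+o(T)$, whereas $\OPT=\mu_1T$.
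\end{proof}

\subsection{Proof of the main technical lemma (Lemma~\ref{lm:main})}\label{sec:technical}

We write $\Delta(\rho)$ as a polynomial in the biases of two coins, and bound its unbiased estimator through the growth of this polynomial in the complex plane. For $s\in\mathbb C$, let $R(s)=|s|+|1-s|\ge1$. We begin with two elementary estimates.

\begin{claim}\label{cl:cauchy}
Let $f(s,t)$ be a real polynomial of degree at most $D$ in each variable. Suppose that $|f(s,t)|\le\xi\,R(s)^DR(t)^D$ for all $s,t\in\mathbb C$. Then there is a function of $D$ tosses of an $s$-coin and $D$ tosses of a $t$-coin, all independent, that has mean $f(s,t)$ for all $s,t\in[0,1]$ and absolute value at most $(D+1)^2\xi$.
\end{claim}
\begin{proof}
Homogenize $f$, and define real numbers $c_{ik}$ by
\[
 F=(y+y')^D(z+z')^Df\Big(\frac y{y+y'},\frac z{z+z'}\Big)=\sum_{i,k=0}^Dc_{ik}\binom Di\binom Dk\,y^i(y')^{D-i}z^k(z')^{D-k}.
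\]
The estimator outputs $c_{ik}$ when the two coins show $i$ and $k$ heads. Taking $(y,y',z,z')=(s,1-s,t,1-t)$ shows that it is unbiased.

The hypothesis gives $|F|\le\xi\,(|y|+|y'|)^D(|z|+|z'|)^D$; by continuity this also holds where $y+y'$ or $z+z'$ vanishes. Fix $y'=1-i/D$ and $z'=1-k/D$. Cauchy's coefficient estimate on the torus $|y|=i/D$, $|z|=k/D$ yields $|c_{ik}|\,\pi_i\pi_k\le\xi$, where $\pi_i$ is the probability that a binomial variable with parameters $D$ and $i/D$ equals $i$. Since $i$ is a mode of that variable, $\pi_i\ge1/(D+1)$.
\end{proof}

\begin{claim}\label{cl:cheb}
Let $\rho\in[0,1]$, $s\in\mathbb C$ and $u=R(s)-1$. Then $|\Ch_i(1-\rho s)|\le\min\{e^{i\sqrt{\rho u}},\,(2R(s))^i\}$ for every integer $i\ge0$.
\end{claim}
\begin{proof}
Write $z=1-\rho s=\cos\vartheta$, and let $y=|\operatorname{Im}\vartheta|$. Then $|\Ch_i(z)|\le(e^{y})^i$, and
\[
 2\cosh y=|z-1|+|z+1|\le\rho|s|+(2-\rho)+\rho|1-s|=2+\rho u .
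\]
Hence $y^2\le\rho u$ and $e^y\le2+u\le2R(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:main}]
Let $\rho'=\max(\rho,\theta)$. We define two coins, each of which uses at most one probe per toss.

To toss the $s$-coin, draw a uniform position in $[0,\rho']$. If it is at most $\rho$, probe it. The coin shows heads if a probe is made and succeeds. Its bias is $s=x(\rho)/\rho'$.

To toss the $t$-coin when $\rho\le\theta$, probe a uniform position; the bias is $t=\wb$. When $\rho>\theta$, draw a uniform position in $[\rho/2,1]$, and probe it if it exceeds $\rho$. Again the coin shows heads if a probe is made and succeeds, so its bias is $t=(\wb-x(\rho))/(1-\rho/2)$.

In these terms $\Delta(\rho)=f_0(s,t)-\beta\rho's$, where
\[
 f_0(s,t)=\begin{cases}
 t^n\,\big(g(\theta s)-h(\theta s)\big)&\text{if }\rho\le\theta,\\[2pt]
 \big(\rho s+(1-\rho/2)\,t\big)^n\,g(\rho s)&\text{if }\rho>\theta.
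 \end{cases}
\]
The coefficients of $f_0$ do not depend on the CTRs, and its degree in each variable is at most $D=9n$. Write $R=R(s)$, $R'=R(t)$ and $u=R-1$. We claim that
\begin{equation}\label{eq:goal}
 |f_0(s,t)|\le3\beta\,(RR')^{9n}\qquad\text{for all }s,t\in\mathbb C .
\end{equation}
We will use the bound $|1-\rho's|\le1-\rho'+\rho'|1-s|\le R$, and the fact that $e^u\le R^2$ when $R\le2$.

\xhdr{Case 1: $R\ge2$.}
By Claim~\ref{cl:cheb}, $|g(\rho's)|\le R^n(2R)^n\le R^{3n}$. With $X$ as in \eqref{eq:tail}, we have $h(\theta s)=\E[(1-s)^X\one\{X<8n\}]$, so $|h(\theta s)|\le R^{8n}$. Also $|\rho s+(1-\rho/2)t|\le R+R'\le R^2R'$. For either form of $f_0$ it follows that
\[
 |f_0|\le2R^{8n}(R')^n\le2^{1-n}(RR')^{9n}\le2\beta\,(RR')^{9n}.
\]

\xhdr{Case 2: $R\le2$ and $\rho>\theta$.}
Here the factor coming from the test (L1) combines with the factor $(1-x)^n$ of $g$. By the AM--GM inequality,
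\begin{align*}
 \big|\rho s+(1-\tfrac\rho2)t\big|\cdot|1-\rho s|
 &\le R'\,\big(\rho|s|+1-\tfrac\rho2\big)\big(1-\rho+\rho|1-s|\big)\\
 &\le R'\,\big(1-\tfrac\rho4+\tfrac{\rho u}2\big)^2\ \le\ R'\,e^{-\rho/2+u}.
\end{align*}
By Claim~\ref{cl:cheb}, $|p(1-\rho s)|\le e^{n\sqrt{\rho u}}\le e^{n(\rho/4+u)}$. Therefore
\[
 |f_0|\le(R')^n\,e^{-n\rho/4+2nu}\le\beta\,R^{4n}(R')^n .
\]

\xhdr{Case 3: $R\le2$ and $\rho\le\theta$.}
Since $\E[(1-s)^X]=(1-\theta s)^{n+d}$, we have
\[
 g(\theta s)-h(\theta s)=\E\big[(1-s)^X\one\{X\ge8n\}\big]-(1-\theta s)^n\,r(1-\theta s).
\]
As $|1-s|\le2$, the first term has absolute value at most $e^{-n}\le\beta$ by \eqref{eq:tail}. For the second term we use Claim~\ref{cl:cheb}, the bound $\E[e^{y|Y|}]\le2e^{dy^2/2}$, and $d\theta\le n$:
\begin{align*}
 |r(1-\theta s)|
 &\le\E\big[e^{|Y|\sqrt{\theta u}}\,\one\{|Y|>n\}\big]
 \le e^{-n\theta/2}\,\E\big[e^{|Y|(\theta/2+\sqrt{\theta u})}\big]\\
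 &\le2\exp\big(-n\theta/2+d\theta^2/4+d\theta u\big)
 \le2\beta e^{nu}\le2\beta R^{2n}.
\end{align*}
Hence $|f_0|\le3\beta\,R^{3n}(R')^n$. This proves \eqref{eq:goal}.

\medskip
Since $|\beta\rho's|\le\beta R$, Claim~\ref{cl:cauchy} applies to $f_0-\beta\rho's$ with $\xi=4\beta$. It gives an unbiased estimator $\widehat\Delta$ from $18n$ tosses, with
\[
 |\widehat\Delta|\le4\beta(9n+1)^2\le400\,n^{-6}\le n^{-5}.
\]
Each toss draws its position uniformly from an interval of length at least $\theta$, independently of all clicks. So it probes any given ad with probability at most $1/(\theta m)$.
\end{proof}

\section{An impossibility result for CTR-independent ranges}\label{sec:range}

The \emph{range} of a rule at $\mu$ is the set of vectors $a(b,\mu)$ as $b$ varies. \citet[Section 6]{BKS13} conjecture that a stochastically \CMON\ rule can be non-trivial only if its range depends on the CTRs. They prove a version of this for \MIDR\ rules with bids in $(0,\infty)^m$. For a single agent, we remove the \MIDR\ assumption.

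\begin{theorem}\label{thm:range}
Consider a single agent with bids in $V^m$, where $V\subseteq[0,\infty)$ is non-empty and has no largest element. Suppose that a rule is stochastically \CMON\ and has the same range at all $\mu\in(0,1]^m$. Then there is a vector $a^*\ge0$ with $\sum_ja^*_j\le T$ such that $a_j(b,\mu)\le a^*_j$ for all $j$, $b$ and $\mu\in(0,1]^m$.

Consequently, on every such instance its welfare is at most that of the bid-independent rule that displays ad $j$ with probability $a_j^*/T$ in each round.
\end{theorem}
\begin{proof}
Cycles of length two give $(b'-b)\cdot(C(b',\mu)-C(b,\mu))\ge0$. Take $\mu=ye_j$, divide by $y$, and let $y\to0$. We obtain
\[
 b'_j>b_j\quad\Longrightarrow\quad a_j(b',0)\ge a_j(b,0),
\]
regardless of the other coordinates of $b$ and $b'$.

Define $a_j^*=\sup_ba_j(b,0)$. Given any bid vectors $b^1,\dots,b^m$, we can choose $b'\in V^m$ with $b'_j>b^j_j$ for every $j$. Then $\sum_ja_j(b^j,0)\le\sum_ja_j(b',0)\le T$. Hence $\sum_ja_j^*\le T$.

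Now let $a$ belong to the common range, and let $y\in(0,1]$. Then $a=a(b,y\one_{[m]})$ for some $b$. Under these CTRs a run has a click with probability at most $yT$, and otherwise it can be coupled to coincide with the run under zero CTRs. So $a_j\le a_j(b,0)+yT^2\le a_j^*+yT^2$. Letting $y\to0$ completes the proof.
\end{proof}

\end{document}
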